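\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{{\rm pr}}
\newcommand{\tv}{\mbox{\sc tv}}
\newcommand{\kl}{\mbox{\sc kl}}
\newcommand{\Id}{{\rm Id}}

\begin{document}

\begin{center}
{\bf On following the posterior with a fixed number of conjugate densities\\ in mixture problems}

\medskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The exact posterior in a mixture problem is a mixture of ever more conjugate densities, whereas a recursive method can carry only a limited number, $K$ say. The usual device for limiting the number, imputation of the labels combined with resampling, is widely held to degenerate unless $K$ grows with the sample size $n$. We show that this is decided by the largest fraction of missing information, $\gamma$, for regular finite mixtures of exponential-family type with any number of parameters. If $\gamma<1/2$, resampling at geometrically spaced times makes the expected total variation error tend to zero with $K$, uniformly in $n$. For large $n$ the error is of order $K^{-1/2}$. Only one pass and a fixed amount of storage are needed. If $\gamma\ge1/2$, there is a positive level of error that no choice of $K$ and of the resampling times can avoid. The exact threshold is also found for each geometric schedule.

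\medskip
\noindent{\em Some key words}: Fraction of missing information; Mixture distributions; Particle learning; Path degeneracy; Probabilistic Teacher; Recursive estimation; Time-uniform approximation.
\end{abstract}

\section{Introduction}

Bayesian analysis of a mixture would be routine if the component labels were observed, because a conjugate prior would then give a conjugate posterior. Without the labels, each observation splits every term of the posterior into several, and the number of terms grows without limit. A recursive method has to cut this number back.

The classical methods cut it back to one. The Quasi-Bayes procedure of Smith and Makov (1978) preserves the mean, and ends up as precise as if the labels had been seen. The Probabilistic Editor preserves the variance too. Hjort and Titterington (2026) argue that the Editor has the right asymptotic variance for a mixture of two known densities. They also observe that one Dirichlet density has too few hyperparameters when there are three or more, and they close by proposing a mixture of a few Dirichlets, for which they find the moment equations forbidding. Their proposal raises a general question. Can a recursion that sees each observation once, and carries $K$ conjugate densities, stay close to the posterior at all sample sizes, with an error that is small whenever $K$ is large?

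The moment equations can be avoided by choosing the components at random. Each component imputes the labels, in the manner of the Probabilistic Teacher (Agrawala, 1970). The components are weighted by likelihood (Kong et al., 1994) and are resampled from time to time. This gives the particle methods with sufficient statistics of Storvik (2002), Fearnhead (2002) and Carvalho et al.\ (2010). They are exact as $K\to\infty$ for fixed $n$, but their behaviour for fixed $K$ and large $n$ has been disputed. Resampling eventually gives all the particles the same early labels, and the sufficient statistics contain those labels for ever. Chopin et al.\ (2010) conclude that degeneracy is unavoidable. They illustrate it on mixtures, and calculate in an example that $K$ must be proportional to $n$; see also Kantas et al.\ (2015). The time-uniform theory of particle filters (Del Moral and Guionnet, 2001; Whiteley, 2013) rests on mixing or drift conditions for a hidden signal, which a static parameter does not satisfy.

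We show that such a recursion can follow the posterior with fixed $K$ if and only if less than half of the information is missing, in every direction. The result covers mixtures with unknown component parameters as well as unknown weights. It concerns the whole posterior, and the recursion starts from the prior. We know of no earlier time-uniform guarantee for a particle method of this kind. The guarantee differs from the large-sample exactness of Gaussian approximations (Dehaene and Barthelm\'e, 2018; Lee et al., 2026), whose error at a given $n$ cannot be made arbitrarily small.

Two earlier findings are related to the threshold. Titterington (1984) showed that a recursive point estimator scaled by the complete-data information has the usual $n^{-1/2}$ rate provided that more than half of that information is observed. One might expect weighting and resampling to remove this restriction, but we shall see that they do not. For diffusion Monte Carlo, Caffarel et al.\ (2024) obtain time-uniform bounds under Lyapunov conditions, and divergence in a linear model with transient free motion. Our negative result has a similar mechanism. Our positive result needs an additional argument, in Section 4.4, to reach the threshold exactly in several dimensions.

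\section{Overview of the recursion and of the result}

\subsection{The model}

The observations $x_1,x_2,\ldots$ are independent random vectors with density $f(x|\theta)=\sum_zf(x,z|\theta)$, where the label $z$ takes finitely many values. The complete-data densities
$$f(x,z|\theta)=h(x,z)\exp\{\eta^\top T(x,z)-\Lambda(\eta)\}$$
form a full, minimal, $d$-dimensional exponential family with open natural parameter space. We index it by the mean $\theta=E_\theta T$. The prior density $\pi$ is continuous and positive, and $p_n$ is the posterior density given $x_1,\ldots,x_n$. If $t$ labelled observations have total statistic $s$, their posterior is
$$q_t(\theta|s)\propto\pi(\theta)\exp\{\eta^\top s-t\Lambda(\eta)\}.$$
For a conjugate prior this is a member of the conjugate family.

Let $\mathcal G$ be a group of relabellings that leave the family and the prior unchanged; it may be trivial. It acts affinely on $\theta$ and on $s/t$. The data are generated by $\theta_0$, and we assume the following.

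\begin{itemize}
\item[(C1)] $\bar T(x)=1+\max_z|T(x,z)|$ has moments of all orders under $\theta_0$.
\item[(C2)] The Fisher information $I$ of $f(x|\theta)$ at $\theta_0$ is nonsingular.
\item[(C3)] If $f(\cdot|\theta_k)$ converges weakly to $f(\cdot|\theta_0)$, then $\theta_k$ approaches the set $\mathcal G\theta_0$.
\end{itemize}

These conditions hold for a mixture of linearly independent known densities with positive weights. They also hold for Gaussian or Poisson mixtures with all parameters unknown, an exchangeable prior and the correct number of distinct components.

Let $I_c$ be the complete-data information at $\theta_0$. The largest fraction of missing information (Dempster et al., 1977) is
$$\gamma=\mbox{largest eigenvalue of }\Id-I_c^{-1}I,\qquad 0\le\gamma<1.$$

\subsection{The recursion}

A {\em schedule} is a deterministic infinite sequence of integers $0=t_0<t_1<\cdots$, called the resampling times. The observations $t_j+1,\ldots,t_{j+1}$ form block $j$. The {\em geometric schedule} with ratio $\rho>1$ has $t_{j+1}=\lfloor\rho t_j\rfloor+1$. There are $K$ particles, each with a statistic $s^k$, a weight $w^k$ and a parameter value $\phi^k$ that we call its teacher. Initially $s^k=0$ and $w^k=1$.

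{\em Step} 1. At time $t_j$, each of $K$ new particles independently copies the statistic of a parent, chosen with probability proportional to weight. It then draws $\phi^k$ from $q_{t_j}(\cdot|s^k)$ and sets $w^k=1$.

{\em Step} 2. For each observation $x_n$ in block $j$, particle $k$ multiplies $w^k$ by $f(x_n|\phi^k)$, draws a label $z$ from $p(z|x_n,\phi^k)$ and adds $T(x_n,z)$ to $s^k$.

{\em Step} 3. With $\bar w^k=w^k/\sum_lw^l$, the approximation after $x_n$ is
$$\hat p_n(\theta)=\sum_{k=1}^K\bar w^kq_n(\theta|s^k).$$

The recursion stores $K(2d+1)$ numbers and does $O(K)$ work per observation. With $t_j=j$ it is a version of Storvik's filter. In general it is a resample-move method (Gilks and Berzuini, 2001) whose move needs no past data. Geometrically spaced resampling appears in Chopin (2002), for a method that revisits the data.

Since the names of the labels are immaterial, we define the error $D_n$ to be the total variation distance between $p_n$ and the average of $\hat p_n$ over $\mathcal G$. Unless stated otherwise, probabilities and expectations refer to both the data and the simulation.

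\subsection{The result}

\begin{theorem}
Assume {\rm (C1)--(C3)}.

{\rm (a)} If $\gamma<1/(1+\sqrt\rho)$, the geometric schedule with ratio $\rho$ satisfies
$$\lim_{K\to\infty}\ \sup_{n\ge1}\ E D_n=0.$$
Moreover, for every $\epsilon>0$ there are $M$ and $K_0$ such that $\pr(D_n>MK^{-1/2})\le\epsilon$ whenever $K\ge K_0$ and $n\ge K^{\log K}$.

{\rm (b)} If $\gamma>1/(1+\sqrt\rho)$, the same schedule gives $D_{t_j}\to1$ in probability, for every $K$. There is also $c>0$ such that $\max_{n\le N}ED_n\to1$ as $N\to\infty$ with $K\le(\log N)^c$.

{\rm (c)} If $\gamma\ge1/2$, there is $c_0>0$ such that $\limsup_nED_n\ge c_0$ for every $K$ and every schedule. The same is true for any $\gamma>0$ among schedules with $t_{j+1}/t_j\to1$.
\end{theorem}

Since $1/(1+\sqrt\rho)$ increases to $1/2$ as $\rho$ decreases to 1, parts (a) and (c) give
$$\lim_{K\to\infty}\ \inf_{\rm schedules}\ \sup_{n\ge1}\ ED_n=0\quad\mbox{if and only if}\quad\gamma<\tfrac12.$$

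For the mixture $\beta f_1+(1-\beta)f_2$ of two known densities, the Lemma of Hjort and Titterington (2026) identifies $\gamma$ as the overlap integral, so that the condition becomes
$$\int\frac{f_1f_2}{\beta f_1+(1-\beta)f_2}<\frac12.$$

\section{The recursive step}

After an affine change of $T$ we may suppose that $\theta_0=0$, that $\eta$ and $\Lambda$ vanish there, that $I_c=\Id$ and that $I$ is diagonal. Put $\Gamma=\Id-I$, with $\Gamma_{11}=\gamma$, and $\|\theta\|=\min_{\sigma\in\mathcal G}|\sigma\theta|$. Relabelling a particle does not alter the distribution of $D_n$, and we do so when convenient. The positive constants $c$ and $C$ may change from line to line, and do not depend on $K$ or on time.

For a particle with statistic $s$ and teacher $\phi$ drawn at time $t$, write
$$u=s/\sqrt t,\qquad v=\sqrt t\,\phi,\qquad e=v-u.$$
For the data in a stretch $(t,n]$, write
$$L_{t,n}(\theta)=\prod_{t<i\le n}\frac{f(x_i|\theta)}{f(x_i|0)},\qquad S_{t,n}=\sum_{t<i\le n}E_0(T|x_i).$$
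Thus $S_{t,n}$ is the score, and $E|S_{t,n}|^8\le C(n-t)^4$. Common factors in the weights cancel, so we take the weight to be $w=L_{t,n}(\phi)$.

The next two lemmas are proved in the Appendix. In both, $r>0$ is a small fixed number.

\begin{lemma}
The following hold for large $t$.

{\rm (i)} If $|s/t|\le r$, then $\pr(|e|>y)\le C\exp\{-c\min(y^2,t)\}$. Also, on $|\theta|\le2r$,
$$q_t(\theta|s)\le Ct^{d/2}\exp(-ct|\theta-s/t|^2),\qquad|\nabla\{q_t(\theta|s)/\pi(\theta)\}|\le Ct^{(d+1)/2}.$$

{\rm (ii)} The ratio of the density of $e$ to the $N(0,\Id)$ density tends to 1, uniformly on $|u|,|e|\le t^{1/10}$.

{\rm (iii)} For every $s$ and $1\le R\le r\sqrt t$, $\ \pr(|v|\le R)\le C\exp(CR^2-R|u|)$.
\end{lemma}

\begin{lemma}
{\rm (i)} Outside an event of probability at most $Cn^{-3}$, determined by its own observations, the stretch $(t,n]$ is {\em regular} in the following sense: $\sum_{t<i\le n}\bar T(x_i)^3\le C(n-t)+n^{3/4}$ and, for $|\theta|\le2r$,
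\begin{align}
\log L_{t,n}(\theta)&=\theta^\top S_{t,n}-\tfrac12(n-t)\theta^\top I\theta+O(n^{3/4}|\theta|^2+n|\theta|^3),\label{lik}\\
\nabla\sum_{t<i\le n}E_\theta(T|x_i)&=(n-t)\Gamma+O(n^{3/4}+n|\theta|).\label{em}
\end{align}

{\rm (ii)} For every $\theta$, $\ E\{L_{t,n}(\theta)^{1/2}\}\le\exp\{-c(n-t)\min(\|\theta\|^2,1)\}$.

{\rm (iii)} For each $\epsilon>0$ there is $c_\epsilon>0$ such that, almost surely, $p_n(\|\theta\|>\epsilon)\le\exp(-c_\epsilon n)$ for all large $n$.
\end{lemma}

For a regular $(0,n]$ with $n$ large, (\ref{lik}) gives
\begin{equation}
\theta^\top S_{0,n}-Cn|\theta|^2\le\log L_{0,n}(\theta)\le\theta^\top S_{0,n}-cn|\theta|^2\qquad(|\theta|\le2r).\label{quad}
\end{equation}
The Bernstein--von Mises theorem follows from (\ref{lik}), (\ref{quad}) and Lemma 2(iii). It says that, up to relabelling, the posterior of $\sqrt n\,\theta$ is within $o_p(1)$ of $N(I^{-1}S_{0,n}/\sqrt n,I^{-1})$ in total variation.

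Now follow a particle through a regular block, or initial part of a block, $(t,t^+]$. Suppose that $\delta=t^+/t-1$ is bounded and that $|\phi|\le2r$. Let $s^+$ be the final statistic, and put $u^+=s^+/\sqrt{t^+}$ and $g=S_{t,t^+}/\sqrt t$. By (\ref{lik}) and (\ref{em}),
\begin{align}
\log w&=v^\top g-\tfrac12\delta v^\top Iv+O\{|v|^2(t^{-1/4}+|\phi|)\},\label{w}\\
(1+\delta)^{1/2}u^+&=u+\delta\Gamma v+g+\xi+O\{|v|(t^{-1/4}+|\phi|)\}.\label{u}
\end{align}
Here $\xi$ is the centred imputation noise. Given the data and the teachers, Hoeffding's inequality gives
\begin{equation}
\pr(|\xi|>y)\le C\exp\{-cy^2/(\delta+t^{-1/4})\}.\label{xi}
\end{equation}
Since $v=u+e$, the linear part of (\ref{u}) multiplies $u$ by
\begin{equation}
A=\frac{\Id+\delta\Gamma}{(1+\delta)^{1/2}},\qquad\mbox{of norm}\quad\alpha=\frac{1+\delta\gamma}{(1+\delta)^{1/2}}.\label{A}
\end{equation}
When $1+\delta=\rho$, we have $\alpha<1$ exactly when $\gamma<1/(1+\sqrt\rho)$.

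We also need an exact identity. For labels $z$ in the block, the product $q_t(\phi|s)L_{t,t^+}(\phi)p(z|x,\phi)$ is proportional in $\phi$ to $q_{t^+}(\phi|s^+)$. Its product with $q_{t^+}(\theta|s^+)$ is therefore symmetric in $\theta$ and $\phi$. Hence, given the data and $s$, every nonnegative function $\Psi$ satisfies
\begin{equation}
E\{w\,q_{t^+}(\theta|s^+)\Psi(\phi,s^+)\}=q_t(\theta|s)L_{t,t^+}(\theta)\,E^\theta\Psi(\phi,s^+).\label{swap}
\end{equation}
Under the law $P^\theta$ on the right, the labels are imputed using $\theta$, and $\phi$ is drawn afterwards from $q_{t^+}(\cdot|s^+)$.

Finally, nonnegative functions $a$ and $b$ with positive finite integrals satisfy
\begin{equation}
\tv\Big(a\Big/\!\int a,\ b\Big/\!\int b\Big)\le\int|a-b|\Big/\!\int b.\label{norm}
\end{equation}

\section{Below the threshold}

\subsection{Preamble}

This section proves part (a). The schedule is geometric, $\ell=\log K$, and `with high probability' means with probability tending to 1 as $K\to\infty$, uniformly in $n$. We define $m$ by $t_m<n\le t_{m+1}$, and cut block $m$ short at $n$.

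We first treat $n\le\exp(\ell^2)$. For larger $n$ we show in turn that all the particles stay fairly near the truth, that most of the weight lies much nearer, and that old simulation errors are forgotten.

\subsection{The early observations}

Let $Z_n=\int\pi L_{0,n}$, let $\hat Z_n$ be the product over the blocks of the average final weights, and put
$$U_n(\theta)=\frac{\hat Z_n\hat p_n(\theta)}{Z_np_n(\theta)},\qquad\Delta_n=\int|U_n-1|\,p_n.$$
By (\ref{swap}), $U_n(\theta)$ has mean 1 given the data, and hence so does $\hat Z_n/Z_n$. Both $D_n$ and $|\hat Z_n/Z_n-1|$ are at most $\Delta_n$. The next proof uses truncation in the way that Chatterjee and Diaconis (2018) do for importance sampling.

\begin{lemma}
For any $\gamma<1$, $\ \max_{n\le\exp(\ell^2)}E\Delta_n\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Fix the data and $\theta$. For a particle in block $j$, written $(t,t^+]$, put
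$$Y_j=\frac{L_{t,t^+}(\phi)\,q_{t^+}(\theta|s^+)}{L_{t,t^+}(\theta)\,p_t(\theta)}.$$
Let $h_j(s)$ be the $P^\theta$-probability that $Y_j,\ldots,Y_m$ are all at most $\sqrt K$, starting from $s$ at time $t_j$, with $h_{m+1}=1$. Let $\chi^k$ indicate that all the values of $Y$ so far on the ancestral line of particle $k$ are at most $\sqrt K$. At $t=t_j$, before resampling, define
$$Q_j=\frac{\hat Z_t}{Z_t}\sum_k\bar w^k\chi^k\,\frac{q_t(\theta|s^k)}{p_t(\theta)}\,h_j(s^k),$$
and define $Q_{m+1}$ likewise at time $n$. Then $Q_0=h_0(0)$ and $Q_{m+1}\le U_n(\theta)$.

Given the past, $Q_{j+1}$ is $\hat Z_t/Z_t$ times an average of $K$ independent variables in $[0,\sqrt K]$. By (\ref{swap}) its conditional mean is $Q_j$, so its conditional variance is at most $K^{-1/2}Q_j\hat Z_t/Z_t$. The Cauchy--Schwarz inequality gives $E|Q_{j+1}-Q_j|\le K^{-1/4}$. Since $E|U_n-1|=2E(1-U_n)_+$,
$$E(\Delta_n|\mbox{data})\le2\int P^\theta\big(\max_jY_j>\sqrt K\big)\,p_n(\theta)\,d\theta+2(m+1)K^{-1/4}.$$
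As $m\le C\ell^2$, it remains to show that $\max_jY_j\le\sqrt K$ with high probability when $\theta$ is drawn from $p_n$ and the other variables from $P^\theta$. By symmetry we may take $|\theta|=\|\theta\|$.

Fix a large $j_0$. The finitely many $n\le t_{j_0}$ cause no difficulty. For larger $n$, the following hold outside an event whose probability tends to zero as $j_0\to\infty$, uniformly in $n$. First, $\sqrt n|\theta|\le j_0^{1/6}$. Secondly, for each block $j\ge j_0$, the stretches $(0,t]$, $(0,t^+]$ and $(t,t^+]$ are regular, their scores are at most $j^{1/6}\sqrt t$, and $p_t(\|\cdot\|>2r)\le1/2$. Here we use eighth moments and the convergence of $\sum j^{-4/3}$. Thirdly, by (\ref{em}), Hoeffding's inequality and Lemma 1(i), both $|s^+|/\sqrt t$ and $\sqrt t|\phi|$ are at most $Cj^{1/6}$.

On this event (\ref{lik}), (\ref{quad}) and Lemma 1(i) give
$$\frac{L_{t,t^+}(\phi)}{L_{t,t^+}(\theta)}\le\exp(Cj^{1/3}),\qquad p_t(\theta)\ge t^{d/2}\exp(-Cj^{1/3}),\qquad q_{t^+}(\theta|s^+)\le Ct^{d/2}.$$
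Thus $Y_j\le\exp(C\ell^{2/3})\le\sqrt K$ for $j\ge j_0$ and large $K$. The $Y_j$ with $j<j_0$ are bounded in probability uniformly in $n$, because $\theta$ lies in a compact set and only finitely many label sequences are involved. Let $K\to\infty$ and then $j_0\to\infty$.
\end{proof}

\subsection{A crude bound for all the particles}

From now on $n\ge\exp(\ell^2)$. We take $\delta=\rho-1$ in (\ref{w}), (\ref{u}) and (\ref{A}) for complete blocks, the rounding being absorbed in the remainders, and we assume that $\alpha<1$. With high probability all stretches ending at or after time $K$ are regular.

Let $t_*$ be the first resampling time after $K$, and fix a small $r_1>0$. By Lemma 1(iii) there is $r_2>0$ such that a component with $\|s/t_*\|>r_1$ puts at least half of its mass on $\{\|\theta\|>r_2\}$. Given the data, the mass that $(\hat Z_{t_*}/Z_{t_*})\hat p_{t_*}$ puts on this set has mean $p_{t_*}(\|\theta\|>r_2)$. With high probability that mean is at most $\exp(-cK)$, and $\hat Z_{t_*}/Z_{t_*}\ge1/2$ by Lemma 3. So, with high probability, such components have total normalised weight below $K^{-2}$ and none of them is chosen as a parent. After relabelling, all the new particles have $|s/t_*|\le r_1$.

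For block $j$ put $X_j=|g|+\max_k(|e^k|+|\xi^k|)$. If $r_1$ is small enough, there is $a<1$ such that (\ref{u}) gives, in each complete block,
$$|u^+|\le a|u|+CX_j\qquad\mbox{whenever }|s/t_j|\le r_1\mbox{ and }X_j\le t_j^{1/4}.$$
In particular the bound $|s/t|\le r_1$ is passed on. By Lemma 1(i), (\ref{xi}) and the moment bound for $g$,
$$\pr(X_j>y)\le Cy^{-8}+CK\exp\{-c\min(y^2,t_j)\}$$
for as long as that bound holds and the blocks are regular. Summation over $j$ shows that, with high probability, $X_j\le\min(t_j^{1/4},\ell+m-j)$ for all blocks between $t_*$ and $n$.

There are at least $c\ell^2$ such blocks, so the initial value of $u$, which is $O(\sqrt K)$, dies away. Hence, for any fixed $C_0$, with high probability
\begin{equation}
|u^k|+|v^k|\le C\ell\quad\mbox{for all particles throughout the last $C_0\ell$ blocks.}\label{crude}
\end{equation}
We use the word {\em late} for $n$ and for the resampling times in $[n/K^6,n)$. We choose $C_0$ so that at least $\ell$ of the last $C_0\ell$ blocks precede the late times. By eighth moments and a union over $O(\ell^2)$ pairs, with high probability
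\begin{equation}
|S_{t,t'}|\le\ell^{1/3}(t'-t)^{1/2}\label{scores}
\end{equation}
for all $t<t'$ chosen from 0 and the endpoints of these blocks.

In the rest of Section 4 we condition on data with the properties above. Estimates for the simulation are made conditionally on the past, for as long as (\ref{crude}) holds. The remainders in (\ref{w}) and (\ref{u}) are then $o(1)$.

\subsection{The effect of selection}

The bound (\ref{crude}) is not enough. A cloud at distance $\sqrt{\log K}$ may already be out of reach of the posterior, and choosing the best of $K$ teachers moves the cloud by just this amount. In several dimensions it is not obvious that those movements are helpful. The key observation is that, if a displacement $e$ has been selected once, then the smaller displacement $e/\sqrt\rho$ will be drawn many times in the next block.

\begin{lemma}
With high probability, $\sum_k\bar w^k|u^k|^{d+1}\le(C\ell^{1/3})^{d+1}$ just before each late resampling.
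\end{lemma}

\begin{proof}
Choose $\kappa\in(0,1)$ so that $a_1=(\alpha^2+\kappa)/(1-\kappa)<1$. For a complete block define
$$F=-\log\Big(K^{-1}\sum_kw^k\Big),\qquad H^k=\tfrac12\delta(v^k)^\top Iv^k+\tfrac12|e^k|^2.$$
By (\ref{w}) and (\ref{scores}), $\log w\le-\frac12(1-\kappa)\delta v^\top Iv+C\ell^{2/3}$. Therefore
$$\sum_k\bar w^k\exp\{(1-\kappa)H^k\}\le\exp(F+C\ell^{2/3})\,K^{-1}\sum_k\exp\{\tfrac12(1-\kappa)|e^k|^2\}.$$
By Lemma 1(ii) the last average, restricted to $|e^k|\le C\ell$, has bounded mean.

Put $H^*=(F+C'\ell^{2/3})/(1-\kappa)$, with $C'$ large. Call a particle {\em good} if
$$H\le H^*,\qquad|e|^2\le2\rho^{1/2}\ell,\qquad|\xi|\le\ell^{1/3}.$$
Outside an event of probability $C\exp(-\sqrt\ell)$, the other particles have total normalised weight at most $2\exp(-\sqrt\ell)$. For the first requirement this follows from the preceding bound and Markov's inequality. The second holds for all $K$ particles, except with probability $C\ell^dK^{1-\sqrt\rho}$. The third follows from (\ref{xi}) and Markov's inequality, since the weights do not depend on the imputations.

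Substituting $u=v-e$ in (\ref{u}), we find that a good particle has
\begin{equation}
u^+=Av-\rho^{-1/2}e+O(\ell^{1/3}).\label{good}
\end{equation}
There is an integer $b\in[0,\rho^{1/2}\ell]$ such that the good particles with $b\le|e|^2/2<b+1$ have normalised weight at least $c/\ell$.

Call a particle of the next block {\em successful} if it chooses one of these as parent, and its own displacement lies within distance 1 of $\rho^{-1/2}e$, where $e$ is the parent's. By Lemma 1(ii), particles are successful independently, with probability
$$p\ge\exp(-b/\rho-C\sqrt\ell)\ge K^{-1/\sqrt\rho}\exp(-C\sqrt\ell).$$
So at least $Kp/2$ of them are successful, except with probability $\exp(-K^c)$.

By (\ref{good}), the rescaled teacher of a successful particle is $Av+O(\ell^{1/3})$, where $v$ is the parent's. Since $A$ and $I$ are diagonal, (\ref{w}) shows that its weight $w'$ satisfies
$$-\log w'\le(\alpha^2+\kappa)\tfrac12\delta v^\top Iv+C\ell^{2/3}\le(\alpha^2+\kappa)(H^*-b)+C\ell^{2/3}.$$
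Now $\alpha^2\ge1/\rho$. The value $F'$ for the next block therefore satisfies
$$F'\le b/\rho+(\alpha^2+\kappa)(H^*-b)+C\ell^{2/3}\le a_1F+C\ell^{2/3}.$$

With high probability this holds throughout the last $C_0\ell$ blocks. At the first of them $F\le C\ell^2$, by (\ref{crude}). After $\ell$ blocks, and from then on, $F\le C\ell^{2/3}$. Good particles then have $|v|+|e|\le C\ell^{1/3}$, and so $|u^+|\le C\ell^{1/3}$. By (\ref{crude}), the others contribute at most $C\ell^{d+1}\exp(-\sqrt\ell)$ to the sum.
\end{proof}

\subsection{The forgetting of old errors}

Let $B=\{|\theta|\le n^{-0.45}\}$. Late times exceed $n^{0.95}$, and the remainder in (\ref{lik}) is $o(1)$ on $|\theta|\le n^{-0.4}$. We call a quantity {\em negligible} if it is $O\{\exp(-n^{0.04})\}$, which is smaller than every power of $1/K$.

Fix a late time $n'$. For late $t\le n'$, let $\Pi_t$ be the density on $B$ proportional to $\hat p_tL_{t,n'}$. This is what exact updating from time $t$ onwards would produce. We compare consecutive $\Pi_t$, as is usual for particle filters (Del Moral and Guionnet, 2001). The forgetting comes from the washing out of a prior, rather than from mixing.

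\begin{lemma}
Let $t<t^+\le n'$ be consecutive late times. Suppose that the components of $\hat p_t$ have $|u^k|\le C\ell$ and that, for some $y\in[1,\ell]$,
$$\sum_k\bar w^k|u^k|^{d+1}\le y^{d+1},\qquad|S_{t,t^+}|\le y(t^+-t)^{1/2},\qquad|S_{t^+,n'}|\le y(n'-t^+)^{1/2}.$$
Then, given the data and the past,
$$E\,\tv(\Pi_{t^+},\Pi_t)\le\exp(Cy^2)\big\{K^{-1/2}(t/n')^{1/2}+K^{-1}\big\}.$$
\end{lemma}

\begin{proof}
On $B$ define
$$\psi_k(\theta)=w^kq_{t^+}(\theta|s^{k+})L_{t^+,n'}(\theta)\,1\{|\phi^k|\le n^{-0.4},\ |s^{k+}/t^+|\le r\}.$$
These functions are independent and identically distributed. Let $\bar\psi$ be their average and $\psi$ their mean. By (\ref{u}), (\ref{xi}) and Lemma 1(i), the indicator vanishes with negligible probability, both in the recursion and under $P^\theta$ for $\theta\in B$. Thus $\Pi_{t^+}\propto\bar\psi$ except with probability $o(1/K)$. By (\ref{swap}), $\psi$ equals $\hat p_tL_{t,n'}$ up to a negligible relative error.

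Write $W$ for any factor of the form $\exp(Cy^2)$. By (\ref{lik}), both $w^k$ and $L_{t^+,n'}$ are at most $W$ where $\psi_k\ne0$, so $\psi_k\le Wt^{d/2}$. Components with $|u|\le2y$ carry at least half of the weight. Lemma 1(ii) therefore gives $\psi\ge t^{d/2}/W$ on $|\theta|\le(n')^{-1/2}$, and so
$$\psi(0)\ge t^{d/2}/W,\qquad\int\psi\ge(t/n')^{d/2}/W.$$

Suppose first that $n'\le2t^+$. The variance of $\bar\psi(\theta)$ is at most $Wt^{d/2}\hat p_t(\theta)/K$. By the Cauchy--Schwarz inequality and Lemma 1(i),
$$t^{d/4}\int_B\hat p_t^{1/2}\le C\Big\{\int_B(1+\sqrt t|\theta|)^{d+1}\hat p_t\Big\}^{1/2}\le W.$$
The result follows from (\ref{norm}).

Suppose next that $n'>2t^+$, so that $L_{t^+,n'}(\theta)\le W\exp(-cn'|\theta|^2)$ on $B$. By the gradient bound in Lemma 1(i),
$$\psi_k(\theta)=\pi(\theta)L_{t^+,n'}(\theta)\big\{\psi_k(0)/\pi(0)+O(Wt^{(d+1)/2}|\theta|)\big\},$$
and the same holds for the mean $\psi$. The numbers $c_k=\psi_k(0)/\psi(0)$ have mean 1 and are at most $W$. The functions $\psi_k-c_k\psi$ have mean zero and satisfy
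$$|\psi_k-c_k\psi|\le Wt^{(d+1)/2}|\theta|\exp(-cn'|\theta|^2).$$
With $\bar c$ the average of the $c_k$, it follows that
$$E\int|\bar\psi-\bar c\psi|\le WK^{-1/2}(t/n')^{(d+1)/2},\qquad\pr(\bar c<1/2)\le W/K.$$
Apply (\ref{norm}) to $\bar\psi$ and $\bar c\psi$.
\end{proof}

We can now finish part (a). Let $p^0_{n'}$ be $p_{n'}$ conditioned on $B$. With high probability its average over $\mathcal G$ differs negligibly from $p_{n'}$, by (\ref{quad}) and Lemma 2(iii). Also $\Pi_{n'}$ differs negligibly from $\hat p_{n'}$.

Suppose that $n'\ge n/K^3$, and let $t$ be the last resampling time before $n'/K^2$. By Lemma 4 and the bounds just used, both $\Pi_t$ and $p^0_{n'}$ put mass at most $\exp(C\ell^{2/3}-c\ell^2)$ outside the ball $|\theta|\le\ell/\sqrt{n'}$. Their ratio is proportional to $\hat p_t/p_t$, in which the prior cancels. On that ball the gradient of $\log(q_t/\pi)$ is $O(|s-t\theta|)$, and that of $\log L_{0,t}$ is $O(|S_{0,t}|+t|\theta|)$. Both are $O(\ell\sqrt t)$, by (\ref{crude}) and (\ref{scores}). Hence
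\begin{equation}
\tv(\Pi_t,p^0_{n'})\le C\ell^2/K.\label{start}
\end{equation}

We apply Lemma 5 twice. The first time we take $y=C\ell^{1/3}$, as Lemma 4 and (\ref{scores}) permit. Summation over the blocks from $t$ to $n'$ gives the bound $K^{-1/2}\exp(C\ell^{2/3})$. By (\ref{start}), Markov's inequality and a union over $O(\ell)$ times, with high probability
\begin{equation}
\tv(\hat p_{n'},p^0_{n'})\le K^{-1/4}\quad\mbox{for all late }n'\ge n/K^3.\label{first}
\end{equation}
Together with Lemma 3, this proves that $\sup_nED_n\to0$.

The second time we take $n'=n$. Put $y_i=M_1(1+i)^{1/4}$. Outside an event of probability $CM_1^{-8}$, for every block $m-i$, written $(t,t^+]$, the scores $S_{0,t}$, $S_{t,t^+}$ and $S_{t^+,n}$ are at most $y_i$ times the square roots of their lengths. By (\ref{lik}), $|\sqrt t\,\theta|^{d+1}$ then has mean at most $(Cy_i)^{d+1}$ under $p^0_t$. By (\ref{first}), the same is true of $\min(|\sqrt t\,\theta|,C\ell)^{d+1}$ under $\hat p_t$. Lemma 1(i) and (\ref{crude}) now show that Lemma 5 applies with $y=Cy_i$. The sum of its bounds is at most
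$$\sum_{i\le C\ell}\exp\{CM_1^2(1+i)^{1/2}\}\big(\rho^{-i/2}K^{-1/2}+K^{-1}\big)\le C(M_1)K^{-1/2}.$$
Markov's inequality and (\ref{start}) give the second assertion of (a).

\section{Above the threshold}

\subsection{Preamble}

This section proves parts (b) and (c). Each statistic is now relabelled so that $|u|$ is as small as possible. Let $O_R(t)=\{\|\theta\|\le R/\sqrt t\}$. By Lemma 1(iii) there is $C_1$ such that, for $1\le R\le r\sqrt t$,
\begin{equation}
|u|\ge C_1R\quad\mbox{implies}\quad q_t\{O_R(t)|s\}\le C\exp(-R^2).\label{far}
\end{equation}
On the other hand, $E\,p_t\{O_R(t)\}\to1$ as $R$ and $t$ tend to infinity.

Put $\delta_j=t_{j+1}/t_j-1$, and let $\alpha_j$ be the corresponding value in (\ref{A}). Every schedule is of at least one of three kinds.

\begin{itemize}
\item {\em Sparse}: the $\delta_j$ are unbounded.
\item {\em Crowded}: $\liminf_jt_{j+M}/t_j=1$ for every $M$.
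\item {\em Moderate}: the $\delta_j$ are bounded, and $\liminf_jt_{j+M}/t_j>1$ for some $M$.
\end{itemize}

\subsection{Moderate schedules}

Suppose that the $\delta_j$ are bounded and that, for large $j$,
\begin{equation}
\alpha_j\ge1,\quad\mbox{with }\alpha_j\ge1+c\mbox{ at least once in every $M$ consecutive blocks.}\label{expand}
\end{equation}
This holds in the setting of part (b). It also holds for every moderate schedule when $\gamma\ge1/2$, because $(1+\delta/2)/(1+\delta)^{1/2}$ increases strictly from 1. In this subsection constants may depend on the schedule.

Call a block {\em long} if $\alpha_j\ge1+c$; it then has $\delta_j\ge c$. Let $\tau_1<\tau_2<\cdots$ be the starting times of the long blocks, and call $(\tau_i,\tau_{i+1}]$ stage $i$. Let $V_i$ be the event that $\hat p_{\tau_i}\{O_R(\tau_i)\}\ge1/R$.

\begin{lemma}
Under {\rm (\ref{expand})} there are $R_0$ and $C$ such that $\sum_i\pr(V_i)\le\exp(CR^2)$ for all $K$ and all $R\ge R_0\{\log(K+1)\}^{1/2}$.
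\end{lemma}

\begin{proof}
Let $\tau_i\ge\exp(C_*R^2)$, where $C_*$ is chosen last; this excludes $O(R^2)$ values of $i$. We show that, given any past in which $V_i$ holds, the probability that all of $V_{i+2},V_{i+3},\ldots$ fail is at least $\exp(-CR^2)$. That suffices, because each outcome lies in at most two of the events `$V_i$ holds and $V_{i+2},V_{i+3},\ldots$ all fail'. Note that $K\le\exp(R^2/R_0^2)$, so that a factor $K$ is harmless in any bound of the form $\exp(-cR^2)$.

{\em Stage $i$ gathers the particles.} The first teacher lies in $O_R(\tau_i)$ with probability at least $1/R$. If the long block is regular and has $|g|\le R$, this teacher receives weight at least $\exp(-CR^2)$. By Lemma 2(ii), the square roots of the weights of teachers outside $O_{C_2R}(\tau_i)$ have total expectation at most $K\exp(-cC_2^2R^2)$. For large $C_2$, therefore, none of their particles is chosen as a parent, except with probability $\exp(-R^2)$.

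By (\ref{far}), a particle with $|u|\ge C_1C_2R$ draws a teacher inside $O_{C_2R}(\tau_i)$ with probability at most $C\exp(-C_2^2R^2)$. For the remaining particles and their descendants, all values of $|e|$, $|\xi|$ and $|g|$ in the stage are at most $R$, and the blocks are regular, except with probability $O(R^{-8})$. By (\ref{u}), with probability at least $1/(2R)$ all the particles chosen at $\tau_{i+1}$ have $|u|\le C_3R$.

{\em Stage $i+1$ displaces them together.} Let $\iota$ be the first coordinate vector. We require that the long block has $|g-C_4R\iota|\le R$, that the blocks are regular, and that all the other noise terms in the stage are at most $R$. For standardised sums of $t$ independent, identically distributed vectors with third moments, the normal approximation has error $O(t^{-1/2})$ uniformly over convex sets (Bentkus, 2003). The covariance matrix of $g$ is $\delta I$ with $\delta\ge c$. Our requirements therefore have probability at least $\exp(-CC_4^2R^2)$ once $C_*$ is large.

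By (\ref{u}) and (\ref{expand}), every component at $\tau_{i+2}$ then has $u=\lambda C_4R\iota+O(R)$, where $\lambda\ge c$ and the implied constant does not depend on $C_4$. Let $P$ be the projection on the eigenspace of $\Gamma$ for $\gamma$. For large $C_4$, every component satisfies
\begin{equation}
|Pu|\ge|u-Pu|,\qquad|Pu|\ge cC_4R.\label{cone}
\end{equation}

{\em The later stages carry them away.} The product $A^*$ of the matrices (\ref{A}) over a stage is diagonal. For some $c'>0$, it multiplies the range of $P$ by a number $\alpha^*\ge1+2c'$, and its other entries are at most $(1-c')\alpha^*$. Since $\gamma<1$, we may also suppose that $\alpha^*$ is at most $1-c'$ times the square root of the ratio of the endpoints of the stage.

With probability at least $1/2$, all later blocks are regular and all noise terms in stage $i+2+h$ are at most $R(1+c')^h$, for $h=0,1,\ldots$, for as long as the particles have $|s/t|\le r$. This follows by summing the tail bounds, as in Section 4.3.

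Fix a small $\epsilon$. Suppose that, at the start of a stage, a particle satisfies the first inequality in (\ref{cone}) and has $|s/t|\le\epsilon$, and that the noise terms are at most $\epsilon|u|$. By (\ref{u}), each of its descendants ends the stage at $A^*u+O(\epsilon|u|)$. If $\epsilon$ is small enough, the first inequality in (\ref{cone}) is preserved, $|Pu|$ grows by a factor of at least $1+c'$, and $|s/t|$ does not increase. If $C_4$ is large enough, the suppositions hold at $\tau_{i+2}$, and by induction they hold for ever.

Thus all components have $|u|\ge C_1R$ at $\tau_{i+2},\tau_{i+3},\ldots$, whichever parents are chosen. By (\ref{far}) the corresponding events $V$ all fail.
\end{proof}

We have
$$ED_{\tau_i}\ge E\,p_{\tau_i}\{O_R(\tau_i)\}-R^{-1}-\pr(V_i).$$
For fixed $K$, let $i\to\infty$ and then $R\to\infty$ to obtain $ED_{\tau_i}\to1$.

For the second assertion of (b), take $R^2$ to be a small multiple of $\log\log N$, so that $\exp(CR^2)\le(\log N)^{1/2}$. Lemma 6 applies to all $K\le(\log N)^c$ if $c$ is small. The number of the $\tau_i$ in $[\sqrt N,N]$ is of order $\log N$, so one of them has $\pr(V_i)=o(1)$. This proves (b), and also (c) for moderate schedules.

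\subsection{Sparse schedules}

Let $\gamma>0$ and fix $K$. Suppose, for a contradiction, that $ED_n\le1/4$ for all large $n$. Choose $R$ so that $E\,p_n\{O_R(n)\}\ge0.99$ for large $n$ and the bound in (\ref{far}) is below $0.01$. Let $t=t_j$ run through a sequence with $\delta_j\to\infty$. Put $n=Mt$ for a large fixed integer $M$, so that $n$ lies in block $j$.

The first teacher lies in $O_R(t)$ with probability at least $0.74$, and its weight at time $n$ is then bounded away from zero in probability. Fix a small $r_1$. By (\ref{far}) and Lemma 2(ii), particles with $|s/t|>r_1$ have weights that tend to zero in probability.

Consider a particle with $|s/t|\le r_1$. Given the data and its teacher, let $\mu(e)$ be the mean of the first coordinate of its statistic at time $n$, divided by $\sqrt n$. By (\ref{em}), $\partial\mu/\partial e_1\ge\gamma\sqrt M/2$ on $|\phi|\le2r_1$. There the density of $e$ is at most $C\exp(-c|e|^2)$, so
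$$\pr\{|\mu(e)|\le y\}\le Cy/\sqrt M+o(1).$$
On the scale $\sqrt n$ the imputation noise is bounded in probability, uniformly in $M$. The statistic divided by $n$ remains $O(r_1)$, so no relabelling occurs. For large $M$, with probability at least $0.99$, all these particles therefore have $|u|\ge C_1R$ at time $n$.

It follows that $\hat p_n\{O_R(n)\}\le0.02$ with probability at least $0.7$. Hence $ED_n\ge0.67$, which is a contradiction.

\subsection{Crowded schedules}

Again let $\gamma>0$ and fix $K$. Put
$$c_*=\inf_\mu\tv\{N(\mu,\Id),N(0,I^{-1})\}>0.$$
At any resampling, whatever the weights, all the particles choose the same parent with probability at least $K^{-K}$. Choose $M$ with $(1-K^{-K})^M\le1/2$. Let $t=t_j$ and $n=t_{j+M}$ run through a sequence with $n/t\to1$. With probability at least $1/2$, all the particles have a common parent at one of these $M$ resamplings. Let $s$ and $u$ refer to the first such parent.

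In the remaining blocks $\delta$, $g$ and $\xi$ tend to zero in probability. Fix $R$, and consider two cases.

If $|u|\le2C_1R$, then by (\ref{u}) all the components at time $n$ lie within $o_p(1)$ of $u$. By Lemma 1(ii), the distribution of $\sqrt n\,\theta$ under $\hat p_n$ is within $o_p(1)$ of $N(u,\Id)$. The Bernstein--von Mises theorem gives $D_n\ge c_*-o_p(1)$.

If $|u|>2C_1R$, then with probability tending to 1 all the components at time $n$ have $|u|\ge C_1R$. When $|s/t|$ is below a small constant depending on $M$, this follows from (\ref{u}). Otherwise it holds because the statistics change by at most $\sum_{t<i\le n}\bar T(x_i)=o_p(t)$. By (\ref{far}), $D_n\ge p_n\{O_R(n)\}-C\exp(-R^2)$.

Letting $R\to\infty$ gives $\limsup_nED_n\ge c_*/2$. Every schedule with $t_{j+1}/t_j\to1$ is crowded, so part (c) holds with $c_0=\min(1/4,c_*/2)$. This completes the proof of the Theorem.

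\section{Discussion}

The Theorem separates two causes of failure. Frequent resampling makes the components coincide. By Section 5.4, the best that then remains is a single conjugate density with the complete-data variance, which is the fault that Hjort and Titterington (2026) find in Quasi-Bayes and variational Bayes. Geometric spacing cures this. The particles still come to share their early labels, but Lemma 5 shows that an error made at time $t$ is discounted by $(t/n)^{1/2}$ at time $n$.

The second cause is that a mistaken teacher imputes labels that support its mistake. When $\gamma\ge1/2$, this feedback makes errors shrink more slowly than the posterior does. Selection among $K$ particles can correct only a limited displacement, and sooner or later the data supply a larger one. This failure is slow. Lemma 3 holds for every $\gamma<1$, so for large $K$ it does not appear before $n=K^{\log K}$, and it could easily be missed in simulations.

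The negative results concern the recursion of Section 2.2 with deterministic schedules. They do not rule out data-dependent schedules, or teachers guided by a separate estimator. For a given $\rho$ we have not decided the case $\gamma=1/(1+\sqrt\rho)$, although the dichotomy at $1/2$ does not depend on it. Curved complete-data families and mixtures with singular information lie outside our conditions.

\section{Appendix: The local calculations}

{\em Proof of Lemma} 1. Put $\mu=s/t$. For $|\mu|\le r$ we have $q_t(\theta|s)\propto\pi(\theta)\exp\{-t\,\kl(\mu,\theta)\}$, where $\kl$ is the complete-data Kullback--Leibler divergence. Near the origin,
$$\kl(\mu,\theta)=\tfrac12|\theta-\mu|^2\{1+O(|\mu|+|\theta|)\},\qquad|\nabla_\theta\kl(\mu,\theta)|\le C|\theta-\mu|.$$
The divergence is convex in $\eta$ and vanishes at $\theta=\mu$, so it is bounded away from zero on $|\theta|>2r$. The normalising integral is at least $ct^{-d/2}$. This gives (i). Part (ii) follows by Laplace's method, since $\pi$ is continuous and the error in the exponent is $O(t^{3/10-1/2})$.

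For (iii), use the coordinate $\zeta=\sqrt t\,\eta$. Its density is proportional to
$$\tilde\pi(\zeta/\sqrt t)\exp\{\zeta^\top u-t\Lambda(\zeta/\sqrt t)\},$$
where $\tilde\pi$ is the prior density of $\eta$. On $|\zeta|\le3R$, the factor $\tilde\pi$ lies between two positive constants and $0\le t\Lambda\le CR^2$. The set $\{|v|\le R\}$ is contained in $\{|\zeta|\le2R\}$. Translating the latter by $Ru/|u|$ multiplies its probability by at least $c\exp(R|u|-CR^2)$, and the result is at most 1. \hfill$\Box$

\medskip
{\em Proof of Lemma} 2. Call $(t,n]$ regular if the sums over it of $\bar T(x_i)^3$, of ${\rm cov}_0(T|x_i)$ and of the Hessian of $\log f(x_i|\theta)$ at 0 are all within $n^{3/4}$ of their means. By (C1) and Markov's inequality for twelfth moments, this fails with probability $O(n^{-3})$.

The score at 0 is $E_0(T|x)$, and the derivative of $E_\theta(T|x)$ at 0 is ${\rm cov}_0(T|x)$. The latter has mean $\Id-I=\Gamma$, and the Hessian has mean $-I$. Derivatives with respect to $\eta$ of $\log\sum_zh(x,z)\exp(\eta^\top T)$ are conditional cumulants of $T$. Hence, on $|\theta|\le2r$, the third derivatives of $\log f(x|\theta)$ and the second derivatives of $E_\theta(T|x)$ are at most $C\bar T(x)^3$. Taylor's theorem gives (i).

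The complete-data family is differentiable in quadratic mean, and this property passes to the marginal family. The Hellinger affinity between $f(\cdot|\theta)$ and $f(\cdot|0)$ is therefore $1-\theta^\top I\theta/8+o(|\theta|^2)$. By (C3) it is bounded away from 1 on $\{\|\theta\|>\epsilon\}$. This gives (ii).

By (C3), the set $\{\|\theta\|>\epsilon\}$ lies outside a weak neighbourhood of the true distribution. Hoeffding's inequality for finitely many bounded functions therefore supplies tests against it with uniformly exponentially small errors. The prior gives positive mass to every Kullback--Leibler neighbourhood of the truth. Under these two conditions, the posterior mass of the set tested against decays exponentially, almost surely (Schwartz, 1965). This is (iii). \hfill$\Box$

\medskip
We have also used the fact that small neighbourhoods of the points of $\mathcal G\theta_0$ are permuted freely. Indeed, if $\sigma$ fixes 0 then it is linear, and $f(\cdot|\sigma\theta)=f(\cdot|\theta)$ gives $(\sigma\theta-\theta)^\top E_0(T|x)=0$. By (C2), $\sigma$ acts as the identity.

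\bigskip
\noindent{\bf References}

\parindent0pt
\parskip3pt

Agrawala, A.K. (1970). Learning with a probabilistic teacher. {\em IEEE Trans. Inform. Theory} {\bf 16}, 373--379.

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. {\em J. Statist. Plann. Inference} {\bf 113}, 385--402.

Caffarel, M., Del Moral, P. and de Montella, L. (2024). On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

Carvalho, C.M., Johannes, M.S., Lopes, H.F. and Polson, N.G. (2010). Particle learning and smoothing. {\em Statist. Sci.} {\bf 25}, 88--106.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. {\em Ann. Appl. Probab.} {\bf 28}, 1099--1135.

Chopin, N. (2002). A sequential particle filter method for static models. {\em Biometrika} {\bf 89}, 539--552.

Chopin, N., Iacobucci, A., Marin, J.-M., Mengersen, K.L., Robert, C.P., Ryder, R. and Sch\"afer, C. (2010). On particle learning. arXiv:1006.0554.

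Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large data limit. {\em J. R. Statist. Soc.} B {\bf 80}, 199--217.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 37}, 155--194.

Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with Discussion). {\em J. R. Statist. Soc.} B {\bf 39}, 1--38.

Fearnhead, P. (2002). Markov chain Monte Carlo, sufficient statistics, and particle filters. {\em J. Comput. Graph. Statist.} {\bf 11}, 848--862.

Gilks, W.R. and Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. {\em J. R. Statist. Soc.} B {\bf 63}, 127--146.

Hjort, N.L. and Titterington, D.M. (2026). On Expectation Propagation and the Probabilistic Editor in some simple mixture problems. Manuscript of October 2010, arXiv:2602.19709.

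Kantas, N., Doucet, A., Singh, S.S., Maciejowski, J. and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. {\em Statist. Sci.} {\bf 30}, 328--351.

Kong, A., Liu, J.S. and Wong, W.H. (1994). Sequential imputations and Bayesian missing data problems. {\em J. Am. Statist. Assoc.} {\bf 89}, 278--288.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

Schwartz, L. (1965). On Bayes procedures. {\em Z. Wahrsch. verw. Gebiete} {\bf 4}, 10--26.

Smith, A.F.M. and Makov, U.E. (1978). A quasi-Bayes sequential procedure for mixtures. {\em J. R. Statist. Soc.} B {\bf 40}, 106--112.

Storvik, G. (2002). Particle filters for state-space models with the presence of unknown static parameters. {\em IEEE Trans. Signal Process.} {\bf 50}, 281--289.

Titterington, D.M. (1984). Recursive parameter estimation using incomplete data. {\em J. R. Statist. Soc.} B {\bf 46}, 257--267.

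Whiteley, N. (2013). Stability properties of some particle filters. {\em Ann. Appl. Probab.} {\bf 23}, 2500--2537.

\end{document}
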